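# Permanent Traps in Noise-Free Digital MemComputing, and an Idealized Machine That Solves 3-SAT in Constant Continuous Time

Claude

*Autonomous unpublished manuscript*

**Bearden, Pei and Di Ventra proposed a dynamical system with memory for 3-SAT. They claimed that it solves every satisfiable formula with $n$ variables and fixed clause density in continuous time $O(n)$. Here we prove that this claim is false, even for typical instances. For any fixed admissible parameters and any fixed positive density, the noise-free flow, started from random voltages and bounded memories, leaves $\Omega(n)$ clauses of a random formula false forever, with probability $1-e^{-\Omega(n)}$. This includes the planted ensemble on which the machine was benchmarked, and failure persists up to a density proportional to $\log n$. We then prove two upper bounds that go below the claimed one. First, for planted ensembles with a positive bias, uniform initial voltages and memories initialized at 1, the unchanged equations find the solution in time $O(1/\text{density})$ with high probability once the density exceeds $C\log n$. Second, a different machine, made of identical local gates with bounded states and speeds and a leak rate $n$, solves any satisfiable formula by time 8 with probability at least $1-2^{-n}$. That machine relies on exponentially small signals, so it has no bearing on P versus NP.**

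An instance of 3-SAT consists of $n$ Boolean variables and $m$ clauses, each the disjunction of three literals on distinct variables. The task is to make all clauses true. The ratio $\alpha_r=m/n$ is the clause density. Solvers are often tested on planted instances, which are random formulas built around a hidden solution. A standard example is the clause distribution control (CDC) ensemble of Barthel et al. [1].

**Dynamical systems as SAT solvers**

One can relax the Boolean variables to real numbers and let a differential equation drive them toward a solution. Ercsey-Ravasz and Toroczkai [2] did this with clause weights that may grow exponentially. A bound on continuous time needs care, because time can be contracted at will [3,4]. It says something only when other resources, such as amplitudes and speeds, are also controlled.

For solvers without memory, both successes and failures have been proved. Karalias et al. [5] give convergence certificates and symmetry obstructions for gradient descent. Closest to our work, Bulatov and Skvortsov [6] showed that greedy local search on uniformly planted 3-SAT has a threshold at density $\frac76\ln n$. At low density they trap the search in a four-clause component that they call a *crown*.

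**The memcomputing claim**

Digital memcomputing machines (DMMs) use memory in order to escape such local minima. Box 1 gives the DMM of Bearden, Pei and Di Ventra [7]. The main analytical statement of that paper (Sec. XI of its supplement) is that this flow solves every satisfiable instance of fixed density in time $O(n^a)$ with $a\le1$.

Later simulations found exponential scaling on XORSAT instances (see the discussion in [8]) and for poorly tuned parameters [9]. Ref. [9] nevertheless maintains that the dynamics stop only at a solution. We know of no earlier rigorous proof or disproof of the time bound.

> **Box 1. The DMM of Ref. [7]**
>
> Variable $i$ has a voltage $v_i\in[-1,1]$. Clause $j$ has a short-term memory $s_j\in[0,1]$ and a long-term memory $x_j\in[1,x_{\max}]$. For $i\in j$, let $q_{ij}=\pm1$ be the sign of the literal, and call $d_{ij}=\frac12(1-q_{ij}v_i)$ its *deficit*. Put $C_j=\min_{i\in j}d_{ij}$. The equations are
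>
> $$\dot v_i=\sum_{j\ni i}q_{ij}\Big[x_js_j\min_{k\in j,\,k\ne i}d_{kj}+(1+\zeta x_j)(1-s_j)\,\theta_{ij}C_j\Big],\tag{1}$$
>
> $$\dot s_j=\beta(s_j+\epsilon)(C_j-\gamma),\qquad \dot x_j=\alpha(C_j-\delta).\tag{2}$$
>
> Here $\theta_{ij}$ is 1 for the literal of least deficit in clause $j$, and 0 for the others. Velocities that point out of the allowed ranges are cut off. The two terms of Eq. (1) are the *gradient-like* term and the *rigidity* term.
>
> The parameters are *admissible* if $\alpha,\beta,\epsilon,\zeta>0$ and $0<\delta<\gamma<\frac12$. Ref. [7] uses $\alpha=5$, $\beta=20$, $\gamma=\frac14$, $\delta=\frac1{20}$, $\epsilon=10^{-3}$, $\zeta\in[10^{-3},10^{-1}]$ and $x_{\max}=10^4m$.
>
> The solution time is $T_{\rm sol}=\inf\{t: C_j<\frac12\text{ for all }j\}$. A clause with $C_j>\frac12$ is false under the assignment $\operatorname{sgn}\mathbf v$.

**Results and discussion**

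Formal statements and proofs are in the supplementary material (SM).

Our first result is that, for any fixed admissible parameters, $T_{\rm sol}=\infty$ on almost all large random formulas of any fixed positive density (Theorem IV.1). The initial voltages are random, and the initial memories are bounded by a constant. The result covers uniform, uniformly planted and CDC formulas. It holds for any cap $x_{\max}$, and also without a cap. Planted formulas are satisfiable, so the claim of Ref. [7] is false, and no larger time bound can replace it.

The trap is a crown in which each outer clause is replaced by $D$ clauses. A false central clause pulls on three variables, and each of them is held in place by the rigidity terms of $D$ true clauses. The long-term memory of the false clause grows, but the memories of the true clauses grow enough to balance it. They do so while $C_j$ stays below $\gamma$. Their short-term memories therefore remain at zero, and their other variables, which could resolve the conflict, feel no force from them. A large random formula contains a linear number of these traps.

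Our second result shows where the same equations do work. Consider a planted ensemble whose literals agree with the hidden solution more often than not, and start from uniform voltages and $s_j=x_j=1$. For $\alpha_r\ge C\ln n$ we prove that $T_{\rm sol}=O(1/\alpha_r)$ with high probability (Theorem V.2). The traps persist up to density $c\ln n$, so in this setting the threshold density has order exactly $\log n$.

**A machine with constant solution time**

Ref. [7] aims at a system that is wired along the formula, has bounded variables and no periodic orbits, and solves all satisfiable instances in at most linear time. The machine of Box 2 achieves this with probability at least $1-2^{-n}$ over its initial state, at every density (Theorem VI.2). With $\lambda=1$ its gates do not depend on $n$, and the time is $O(n)$. With $\lambda=n$ the time is at most 8. For comparison, the weights in Box 1 may reach $10^4m$.

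> **Box 2. A machine with leaky rotating memories**
>
> Fix a leak rate $\lambda\ge1$. Variable $i$ has a voltage $v_i\in[-1,1]$ and two nonzero complex memories with $|A_i|,|B_i|\le1/\lambda$. Let $\operatorname{bit}(Z)=+1$ if $\arg Z\in[0,\pi)$, and $\operatorname{bit}(Z)=-1$ if $\arg Z\in[\pi,2\pi)$.
>
> The bits of the $A_i$ form the *trial assignment*. Set $\chi_i=1$ if $\operatorname{bit}(A_i)\ne\operatorname{bit}(B_i)$ and some clause containing $i$ is false under the trial assignment. Otherwise set $\chi_i=0$. The equations are
>
> $$\dot A_i=-2\lambda A_i+\mathrm i\pi\chi_i\frac{A_i}{|A_i|},\qquad \dot B_i=-\lambda B_i+\mathrm i\pi\frac{B_i}{|B_i|},\qquad \dot v_i=\operatorname{bit}(A_i),\tag{3}$$
>
> with $v_i$ cut off at $\pm1$. Every variable has modulus at most 1 and speed less than 4, for every formula and every $\lambda$.

Two ingredients of this machine are classical. Gaining time by shrinking distances is the Zeno effect [3,4]. Changing only the variables of false clauses is the rule of focused random walks [10,11]. The construction combines them without a global clock or halting signal, and needs only a random initial state.

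**Conclusions**

The linear-time claim for the DMM of Box 1 cannot be sharpened, because it fails on typical instances. A smaller bound does hold for that machine on dense biased planted formulas, from the initial state specified above. A constant bound holds, with high probability, for the machine of Box 2 on every satisfiable formula.

These results have limits.

- Theorem IV.1 concerns the exact flow, as does the claim it refutes. Noise or finite integration steps may destroy the trap. The constants are also extremely small, so the theorem does not conflict with the simulations of Ref. [7].
- Theorem V.2 does not cover CDC formulas, which have zero bias. Their behavior above logarithmic density remains open.
- The analysis of Box 2 amounts to an exhaustive search carried out at exponentially small amplitude. It shows that continuous time, amplitude and speed do not measure the cost of a solver unless precision is counted too.

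---

# Supplementary Material

## I. Summary of Results

- Section II defines trajectories and random ensembles.
- Section III constructs a **permanent trap** for every admissible choice of parameters.
- Section IV deduces that the DMM **fails on random formulas**, from constant density up to density $c\ln n$.
- Section V proves a **solution time $O(1/\alpha_r)$** for biased planted formulas above density $C\ln n$, with uniform voltages and memories initialized at 1.
- Section VI proves the **constant time bound** for the machine of Box 2.

## II. Preliminaries

### A. Trajectories

Eq. (1) is discontinuous where two deficits tie. We allow any resolution of ties, so that no result depends on uniqueness.

**Definition II.1 (Trajectory).** A trajectory is a locally absolutely continuous curve in the ranges of Box 1 with the following property at almost every time. There are weights $\theta_{ij}\in[0,1]$, supported on the literals of least deficit in clause $j$ and with $\sum_i\theta_{ij}\ge1$, for which each coordinate obeys Eqs. (1)–(2). The exception is a coordinate at an endpoint of its range whose right-hand side points outward, which has velocity zero.

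**Remark.** This includes Carathéodory and Filippov solutions. The allowed right-hand sides form an upper semicontinuous map with nonempty compact convex values. The projected differential inclusion for such a map on a compact convex set has a solution for all $t\ge0$ from every initial point [12]. The case $x_{\max}=\infty$ is included, since $x_j(t)\le x_j(0)+\alpha t$.

A *gauge transformation* changes the sign of $v_i$ and of all $q_{ij}$ for some set of variables $i$. It preserves deficits and maps trajectories to trajectories.

We write $\|\cdot\|$ for the maximum norm. Differential inequalities are understood to hold almost everywhere. We use three elementary facts about absolutely continuous functions.

- **(F1)** If $f(t_0)\le0$, and $\dot f\le0$ wherever $f>0$, then $f\le0$ after $t_0$.
- **(F2)** A maximum or minimum of finitely many such functions has, almost everywhere, the derivative of each function that attains it.
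- **(F3)** If $z_1,z_2$ are cut off to the same interval and have right-hand sides $g_1,g_2$, then $\frac{d}{dt}|z_1-z_2|\le|g_1-g_2|$. Indeed, $z_1>z_2$ implies $\dot z_1\le g_1$ and $\dot z_2\ge g_2$.

### B. Random instances

**Definition II.2 (Ensemble).** Fix $p_0,\dots,p_3\ge0$ with $p_0+3p_1+3p_2+p_3=1$. The $m$ clauses are independent. Each has a uniformly random ordered triple of distinct variables and an independent sign pattern. A given pattern with $k$ negations has probability $p_k$.

The ensemble is *nondegenerate* if $p_0,p_3<1$. It is *planted* if $p_3=0$, and its *bias* is then $b=p_0+p_1-p_2$, the mean sign of a literal.

**Remark.** Planted formulas are satisfied by the all-true assignment. Hiding that assignment by a gauge transformation changes nothing below, because our initial voltages have symmetric laws. Uniform 3-SAT has all $p_k=\frac18$. Uniform planting has $p_0=p_1=p_2=b=\frac17$. The CDC ensembles are planted with $b=0$. All of these are nondegenerate.

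We use McDiarmid's inequality [13]. Let $N$ be a function of independent inputs, and suppose that changing input $k$ changes $N$ by at most $c_k$. Then each of the events $N\ge\mathbb EN+u$ and $N\le\mathbb EN-u$ has probability at most $\exp(-2u^2/\sum_kc_k^2)$.

## III. A Permanent Trap

### A. Crowns

**Definition III.1 (Crown).** A *$D$-crown* is, up to gauge, the following set of $3D+1$ clauses on $6D+3$ distinct variables:
$$(\bar a_1\vee\bar a_2\vee\bar a_3),\qquad(a_h\vee u_{h\ell}\vee w_{h\ell})\quad(1\le h\le3,\ 1\le\ell\le D).$$
The first clause is *central* and the others are *outer*. The $a_h$ are *hubs*, and the $u_{h\ell},w_{h\ell}$ are *tips*.

A crown in a formula is *shielded* if, in this gauge, the remaining clauses contain no hub and contain tips only negated. It is *isolated* if they contain none of its variables.

**Remark.** A crown is satisfied by making the tips true and the hubs false. The case $D=1$ is the crown of Ref. [6].

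### B. The balance point

The next lemma describes where the three hubs would rest if the memories were frozen. Put $\varphi(a)=a/(1+a)$.

**Lemma III.1 (Balance point).** Let $0<\rho<1$. For each $r\in[0,\rho]^3$ the equations
$$Y_h=r_h\big(1-\max_{k\ne h}Y_k\big),\qquad h=1,2,3,$$
have a unique solution $Y(r)\in[0,1]^3$. Moreover:

1. $\|Y(r)-Y(r')\|\le\|r-r'\|/(1-\rho)$.
2. If $r_h$ is a largest entry of $r$, then $Y_h\ge\varphi(r_h)$. If it is a smallest entry, then $Y_h\le\varphi(r_h)$. In particular, $Y_h(a,a,a)=\varphi(a)$.

*Proof.* The right-hand side is a $\rho$-contraction of $[0,1]^3$ and is 1-Lipschitz in $r$. This gives existence, uniqueness and item 1.

Next, $r_h\ge r_k$ implies $Y_h\ge Y_k$. Otherwise, with $l$ the third index,
$$0<Y_k-Y_h\le r_k\big(\max(Y_k,Y_l)-\max(Y_h,Y_l)\big)\le\rho\,(Y_k-Y_h),$$
which is impossible. So if $r_h$ is largest, then $Y_h$ is largest and $Y_h\ge r_h(1-Y_h)$. If $r_h$ is smallest, then $Y_h$ is smallest and $Y_h\le r_h(1-Y_h)$. This is item 2. ∎

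### C. Confinement

**Theorem III.2 (Permanent trap).** Fix admissible parameters and $X\ge1$. There are an integer $D$ and a number $y_0\in(0,\frac14)$ such that the following holds for every $x_{\max}\in[X,\infty]$. Suppose that a formula contains a shielded $D$-crown, and that at time 0, in the gauge of Definition III.1,

- each hub has voltage at least $1-2y_0$;
- each tip has voltage at most $-\frac12$;
- each clause of the crown has $x_j\le X$.

Then along every trajectory the central clause has $C_j>1-\gamma>\frac12$ for all $t\ge0$.

*Proof.* Let $\rho=\gamma/(1-\gamma)<1$. For $0<\mu<\delta/2$, define $r_\pm>0$ by $\varphi(r_\pm)=\delta\pm2\mu$. As $\mu\to0$, both tend to $\delta/(1-\delta)<\rho$. We may therefore fix $\mu$ so that
$$r_+<\rho,\qquad \gamma':=\delta+3\mu+\frac{r_+-r_-}{1-\rho}<\gamma.\tag{4}$$
Set
$$t_1=\frac{\ln(1+1/\epsilon)}{\beta(\gamma-\delta)}+\frac{2X}{\alpha\delta},\qquad X_1=X+\alpha t_1,\qquad y_0=\min\Big\{\mu,\frac1{4Xt_1}\Big\},$$
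and take any integer
$$D\ge\max\Big\{\frac{(1+\zeta)X_1}{y_0},\ \frac{4\alpha}{(1-\rho)^2\mu},\ \frac1{\zeta r_+\mu}\Big\}.\tag{5}$$
Write $y_h=\frac12(1-v_{a_h})$, and give the central clause the index 0. Its deficits are $1-y_h$, so $C_0=1-\max_hy_h$. We must show that $y_h<\gamma$ at all times. Clauses outside the crown exert no force on the hubs and can only lower the tip voltages.

*Step 1: the initial transient.* Consider times $t\le t_1$ up to the first moment at which some $y_h$ reaches $\delta$ or some tip voltage reaches 0. In each outer clause at hub $h$, the hub is then the unique literal of least deficit. Hence $C_j=y_h\le\delta$ and $x_j\le X$.

Such a clause pushes its hub upward with force at least
$$\tfrac12x_js_j+(1+\zeta x_j)(1-s_j)y_h\ge y_h.$$
The central clause pulls it downward with force at most $(1+\zeta)x_0\le(1+\zeta)X_1$. Wherever $y_h>y_0$, Eq. (5) therefore gives
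$$2\dot y_h\le(1+\zeta)X_1-Dy_h<0.$$
So $y_h\le y_0<\delta/2$ by (F1).

A tip receives no rigidity force from its outer clause, and a gradient-like force of at most $x_js_jy_h\le Xy_0$. Its voltage stays at most $-\frac12+Xy_0t_1\le-\frac14$. Neither stopping condition can occur, so these bounds hold on all of $[0,t_1]$.

On this interval the memories evolve as follows.

- In an outer clause, $\ln(s_j+\epsilon)$ falls at rate at least $\beta(\gamma-\delta)$ until $s_j=0$.
- In an outer clause, $x_j$ falls at rate at least $\alpha\delta/2$ until $x_j=1$.
- In the central clause, $\ln(s_0+\epsilon)$ rises at rate at least $\beta(1-\delta-\gamma)\ge\beta(\gamma-\delta)$ until $s_0=1$.

By the choice of $t_1$, at time $t_1$ we have $s_0=1$, and $s_j=0$, $x_j=1$ in every outer clause.

*Step 2: the reduced equations.* Let $W_h=\sum_j(1+\zeta x_j)$, summed over the outer clauses at hub $h$, and let $r_h=x_0/W_h$. At time $t_1$,
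$$W_h=D(1+\zeta),\qquad r_h\le X_1/D\le y_0<r_+.$$
Let $T>t_1$ be the first time at which some $y_h$ reaches $\gamma$, some $r_h$ reaches $\rho$, or some tip voltage reaches 0. We work on $[t_1,T)$ and show that $T=\infty$.

On this interval an outer clause has $C_j=y_h<\gamma$, so $s_j$ stays at 0. The clause exerts no force on its tips, whose voltages therefore stay at most $-\frac14$. By (F3), the outer clauses at hub $h$ share one value $\hat x_h$ of the long-term memory, so $W_h=D(1+\zeta\hat x_h)$. Since $C_0>1-\gamma>\gamma$, we also have $s_0=1$ and $0\le\dot x_0\le\alpha$. Eq. (1) becomes
$$\dot y_h=\frac{W_h}2\Big[r_h\big(1-\max_{k\ne h}y_k\big)-y_h\Big].\tag{6}$$
No cutoff acts here, because the right-hand side is positive at $y_h=0$.

*Step 3: the hubs follow the balance point.* We have $|\dot W_h|\le D\zeta\alpha\le\alpha W_h$, and hence $|\dot r_h|\le\alpha/W_h+\alpha r_h\le2\alpha$. By Lemma III.1, $Y(r(t))$ is Lipschitz in $t$ with constant $2\alpha/(1-\rho)$.

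Let $E=\|y-Y(r)\|$. The bracket in Eq. (6) equals $-(y_h-Y_h)$ plus a term of modulus at most $\rho E$. Wherever $E>0$, (F2) and $W_h\ge D$ give
$$\dot E\le-\frac D2(1-\rho)E+\frac{2\alpha}{1-\rho}.$$
By Eq. (5) this is negative when $E>\mu$. At time $t_1$, both $y$ and $Y(r)$ lie in $[0,y_0]^3$, so $E(t_1)\le\mu$. Therefore
$$\|y-Y(r)\|\le\mu\quad\text{on }[t_1,T).\tag{7}$$

*Step 4: the outer memories keep up.* Let $f=x_0-r_+\min_hW_h$, so that $f(t_1)\le0$. Suppose that $f>0$, and let $h$ minimize $W_h$. Then $r_h$ is a largest entry of $r$, and $r_h>r_+$. Lemma III.1 and Eq. (7) give
$$y_h\ge\varphi(r_+)-\mu=\delta+\mu.$$
Also $\hat x_h<x_{\max}$, since $\hat x_h=x_{\max}\ge x_0$ would give $r_h\le1/(D\zeta)<r_+$. So $\dot W_h\ge D\zeta\alpha\mu$, and by Eq. (5)
$$\dot f\le\alpha-r_+D\zeta\alpha\mu\le0.$$
By (F1), $f\le0$. That is, $\max_hr_h\le r_+$.

*Step 5: the three ratios stay close.* Let
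$$g=\max_hW_h-\max\{D(1+\zeta),\,x_0/r_-\},$$
so that $g(t_1)\le0$. Suppose that $g>0$, and let $h$ maximize $W_h$. Then $r_h$ is a smallest entry of $r$, and $r_h<r_-$. Hence $y_h\le\varphi(r_-)+\mu<\delta$, and $\dot W_h\le0$. The subtracted term in $g$ is nondecreasing, so $\dot g\le0$. By (F1), $g\le0$.

At each time, therefore, either all $W_h$ equal their least possible value $D(1+\zeta)$, or all $r_h\ge r_-$. In both cases $\max_hr_h-\min_hr_h\le r_+-r_-$.

*Step 6: conclusion.* Compare $r$ with $(a,a,a)$, where $a=\max_hr_h\le r_+$. Lemma III.1 and Eqs. (4) and (7) give
$$y_h\le\varphi(r_+)+\frac{r_+-r_-}{1-\rho}+\mu=\gamma'<\gamma.$$
We also have $r_h\le r_+<\rho$, and the tip voltages are at most $-\frac14$. By continuity, $T$ cannot be finite. ∎

**Remark.** The trap does not require pure literals. Add to a crown the clauses $(\bar u_{h\ell}\vee\bar w_{h\ell}\vee\bar w_{h+1,\ell})$, with $h$ taken modulo 3. Every variable now occurs with both signs, and the crown is still shielded. The formula is satisfied by making the $u_{h\ell}$ true and all other variables false.

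**Remark.** With a finite cap, the mechanism can be checked by hand. Take the parameters of Ref. [7] with $\zeta=0.1$, and a single 40-crown. Set all tips to $-1$, all $x_j=x_{\max}$, $s_0=1$, all other $s_j=0$, and
$$y_h=\frac{x_{\max}}{x_{\max}+40(1+\zeta x_{\max})}\approx0.2\in(\delta,\gamma).$$
This is an equilibrium at which the central clause is false.

**Remark.** The argument in Sec. XI of the supplement of Ref. [7] assumes that the flow leaves each non-solution critical point after a bounded time. The instability calculation in Sec. VIII.C there is carried out for simplified equations without the rigidity term. That term is the one that holds the crown in place.

## IV. Failure on Random Formulas

We now count trapped crowns, following the strategy of Ref. [6, Theorem 11].

**Theorem IV.1 (Infinite solution time).** Fix admissible parameters, a nondegenerate ensemble, and constants $X\ge1$ and $0<a_0\le a_1$. Let the initial voltages be independent of each other and of the formula, with a fixed symmetric law $\nu$ on $[-1,1]$ whose support contains $\pm1$. Let the initial memories be arbitrary subject to $x_j\le X$. The cap $x_{\max}\in[X,\infty]$ may depend on $n$. There is $c>0$ such that, for all large $n$:

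1. If $a_0\le\alpha_r\le a_1$, then with probability at least $1-e^{-cn}$ there are at least $cn$ clauses that are false at all times along every trajectory.
2. If $a_0\le\alpha_r\le c\ln n$, then with probability at least $1-e^{-n^{1/3}}$ there are at least $cn^{3/4}$ such clauses.

On these events, $T_{\rm sol}=\infty$.

*Proof.* Take $D$ and $y_0$ from Theorem III.2, and put $m_D=3D+1$ and $n_D=6D+3=2m_D+1$. Let $N$ be the number of isolated $D$-crowns whose initial voltages satisfy the conditions of that theorem. Each has a central clause that is false forever, so it suffices to bound $N$ from below.

Choose an ordered list of $m_D$ distinct clause indices and an ordered list of $n_D$ distinct variables. These prescribe a crown, with the hub in the first position of each outer clause. Consider four requirements in turn.

- The chosen clauses have the prescribed ordered triples. This has probability at least $n^{-3m_D}$.
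- In each outer clause, the hub has the sign opposite to its sign in the central clause. This has probability at least $p_*^{3D}$, where $p_*>0$ is the probability of the less likely sign of a literal. The chosen clauses then form a crown up to gauge.
- No other clause meets the chosen variables. For $n\ge6n_D$, this has probability at least $(1-3n_D/n)^m\ge e^{-6n_D\alpha_r}$.
- The voltages satisfy the conditions of Theorem III.2. Given the formula, this has probability at least $\nu([1-2y_0,1])^{n_D}>0$, by the symmetry of $\nu$.

The first three requirements are independent. There are $(1-o(1))\,m^{m_D}n^{n_D}$ pairs of lists. Each crown is counted at most $m_D!$ times, because its list of clauses determines its list of variables. Since $m\ge a_0n$ and $m_D+n_D-3m_D=1$, there is a constant $c_1>0$ such that
$$\mathbb EN\ge2c_1n\,e^{-6n_D\alpha_r}.$$

Changing one voltage changes $N$ by at most 1. Changing one clause affects only those connected components that contain a variable of the old or the new clause, so it changes $N$ by at most 6. McDiarmid's inequality gives
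$$\Pr\big[N\le c_1ne^{-6n_D\alpha_r}\big]\le\exp\Big(-\frac{2c_1^2\,n\,e^{-12n_D\alpha_r}}{36\alpha_r+1}\Big).$$
For $\alpha_r\le a_1$, this proves item 1. For $\alpha_r\le(\ln n)/(24n_D)$, the lower bound on $N$ is at least $c_1n^{3/4}$, and the probability is at most $\exp(-\Omega(\sqrt n/\ln n))$. This proves item 2. ∎

**Remark.** The law $\nu$ may be uniform on $[-1,1]$ or on $\{-1,1\}$. For these laws and planted formulas, the probability in item 1 is optimal up to the value of $c$, since the initial signs already form a solution with probability at least $2^{-n}$.

## V. Fast Convergence above Logarithmic Density

In this section the ensemble is planted. Put $z_i=\frac12(1+v_i)$, so that a positive literal has deficit $1-z_i$ and a negative literal has deficit $z_i$. The initial values $U_i=z_i(0)$ are uniform on $[0,1]$, and independent of each other and of the formula. Define the normalized gradient-like force and a shifted state by
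$$F_i(z)=\frac1{3\alpha_r}\sum_{j\ni i}q_{ij}\min_{k\in j,\,k\ne i}d_{kj},\qquad\bar z_i(\xi)=\min\{1,U_i+\xi\}\quad(0\le\xi\le1).$$

**Lemma V.1 (Mean force).** The function $\Phi(\xi)=\mathbb E\,F_i(\bar z(\xi))$ does not depend on $i$, $n$ or $m$. It is 1-Lipschitz, and $\Phi(\xi)\ge b(1-\xi)^3/3$.

*Proof.* The expected number of clauses containing $i$ is $3\alpha_r$. So $\Phi$ is the expected contribution of one such clause, and that contribution is 1-Lipschitz in $\xi$.

For $0\le y<1$, let $P(y)=(1-\xi-y)_+$ and $Q(y)=\min\{1,1+\xi-y\}$. These are the probabilities that a positive and a negative literal, respectively, have deficit greater than $y$. Note that $Q\ge P$. Summing over the signs of the three literals gives
$$\begin{aligned}\Phi(\xi)&=\int_0^1\big[(p_0-p_1)P^2+2(p_1-p_2)PQ+p_2Q^2\big]\,dy\\&=\int_0^1\big[bP^2+2p_1P(Q-P)+p_2(Q-P)^2\big]\,dy.\end{aligned}$$
The last two terms are nonnegative, and $\int_0^1P^2\,dy=(1-\xi)^3/3$. ∎

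**Theorem V.2 (Vanishing solution time).** Fix admissible parameters and a planted ensemble with $b>0$. Start from independent uniform voltages and $s_j=x_j=1$. There is a constant $C$ such that the following holds for all large $n$ and all $\alpha_r\ge C\ln n$. With probability at least $1-1/n$, every trajectory satisfies
$$T_{\rm sol}\le\frac{96}{b\,\alpha_r}.$$

*Proof.* Put $\eta=e^{-288/b}/12$ and $C=3/\eta^2$.

*Step 1: concentration.* By the Chernoff bound, a given variable lies in more than $6\alpha_r$ clauses with probability at most $e^{-\alpha_r}$. If no variable does, then every $F_i$ is 2-Lipschitz in the maximum norm.

Fix $i$ and $\xi$. Given $U$, the quantity $3\alpha_rF_i(\bar z(\xi))$ is a sum of $m$ independent terms, each of modulus at most 1 and second moment at most $3/n$. By Bernstein's inequality, $F_i(\bar z(\xi))$ is within $\eta$ of its conditional mean, except with probability at most $2e^{-\eta^2\alpha_r}\le2n^{-3}$.

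That conditional mean is an average, over ordered pairs of other variables, of a function with values in $[-1,1]$. Changing one $U_k$ moves it by at most $4/(n-1)$. By McDiarmid's inequality it is within $\eta$ of $\Phi(\xi)$, except with probability at most $2e^{-\eta^2(n-1)/8}$.

Take a union bound over $i$ and over a grid of values of $\xi$ with spacing at most $\eta$. Between grid points, use the Lipschitz bounds. With probability at least $1-1/n$, all degrees are at most $6\alpha_r$ and
$$|F_i(\bar z(\xi))-\Phi(\xi)|\le5\eta\quad\text{for all }i\text{ and all }\xi\in[0,1].\tag{8}$$
We assume this from now on.

*Step 2: the memories barely move.* Let $t_*=96/(b\alpha_r)$. For $t\le t_*$, Eq. (2) gives $0\le x_j-1\le\alpha t_*$ and $0\le1-s_j\le\beta(1+\epsilon)t_*$. In the rescaled time $\tau=\frac32\alpha_rt$, the right-hand side of the equation for $z_i$ is therefore $F_i(z)+O(t_*)$, uniformly in $i$ and in the tie weights. For large $n$ the error is at most $\eta$.

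*Step 3: comparison.* Let $d\xi/d\tau=\Phi(\xi)$ with $\xi(0)=0$. By Lemma V.1, $\Phi\ge b/192$ on $[0,\frac34]$. So $\xi$ reaches $\frac34$ at some $\tau_*\le144/b$, which corresponds to a time $t\le t_*$.

Up to then, $\bar z_i(\xi(\tau))$ has right-hand side $\Phi(\xi)$ and is cut off to $[0,1]$. Let $E=\|z-\bar z(\xi)\|$. By (F2), (F3), Step 2 and Eq. (8),
$$\frac{dE}{d\tau}\le2E+6\eta,\qquad E(0)=0.$$
Hence $E(\tau_*)<3\eta e^{2\tau_*}\le\frac14$. Since $\bar z_i(\frac34)\ge\frac34$, every $z_i(\tau_*)$ exceeds $\frac12$. Every clause has a positive literal, so all $C_j<\frac12$ at that moment. ∎

**Corollary V.3 (Order of the threshold).** In the setting of Theorem V.2, suppose also that $p_0<1$, and fix $a_0>0$. There are constants $c,C>0$ such that, with probability tending to 1,
$$T_{\rm sol}=\infty\ \text{ if }a_0\le\alpha_r\le c\ln n,\qquad T_{\rm sol}=O(1/\alpha_r)\ \text{ if }\alpha_r\ge C\ln n.$$

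*Proof.* Combine Theorems IV.1 and V.2. ∎

## VI. Constant Solution Time for Every Satisfiable Formula

We turn to the machine of Box 2. A solution of Eq. (3) is a locally absolutely continuous curve that satisfies it almost everywhere. Write $\arg A_i=\pi\vartheta_i$ and $\arg B_i=\pi\psi_i$, with $\vartheta_i$ and $\psi_i$ continuous and real. The two bits are then $(-1)^{\lfloor\vartheta_i\rfloor}$ and $(-1)^{\lfloor\psi_i\rfloor}$.

**Lemma VI.1 (Well-posedness).** From every initial state, Eq. (3) has a unique solution for $t\ge0$. It has finitely many bit changes in any bounded time interval, and it is not periodic. In terms of $\sigma=e^{\lambda t}-1$,
$$\frac{d\psi_i}{d\sigma}=\omega_i:=\frac1{\lambda|B_i(0)|},\qquad\frac{d\vartheta_i}{d\sigma}=\frac{(1+\sigma)\chi_i}{\lambda|A_i(0)|}\ge\sigma\chi_i.\tag{9}$$

*Proof.* In polar coordinates, Eq. (3) gives
$$|A_i(t)|=|A_i(0)|e^{-2\lambda t},\qquad|B_i(t)|=|B_i(0)|e^{-\lambda t},\qquad\dot\vartheta_i=\frac{\chi_i}{|A_i|},\qquad\dot\psi_i=\frac1{|B_i|}.$$
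This yields Eq. (9). The moduli are positive and strictly decreasing, which rules out periodicity.

Along any solution the angles are continuous and nondecreasing. So all bits, and hence all $\chi_i$, are constant on some interval $[t,t+h)$ after each time $t$. The solution is therefore determined, and can be constructed, from one bit change to the next. The angular speeds are bounded on bounded time intervals, so bit changes cannot accumulate. Finally, the bits of $A_i$ determine $v_i$. ∎

**Theorem VI.2 (Constant solution time).** Take any satisfiable 3-SAT formula on $n\ge3$ variables, with any number of clauses. Let the $B_i(0)$ be independent and uniform in the disc of radius $1/\lambda$. Let the $A_i(0)$ and $v_i(0)$ be arbitrary in the ranges of Box 2. For every $\eta\in(0,1)$, with probability at least $1-\eta$, the vector $\mathbf v(t)$ equals one fixed satisfying assignment in $\{-1,1\}^n$ for all
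$$t\ge2+\frac1\lambda\ln\frac{100\,n^2\,4^n}{\eta^2}.$$
In particular, the machine solves the formula almost surely. With probability at least $1-2^{-n}$, it does so in time $O(n)$ if $\lambda=1$, and by time 8 if $\lambda=n$.

*Proof.* Fix a satisfying assignment $\mathbf v^*\in\{-1,1\}^n$, and put
$$L=\frac{32n^2}\eta,\qquad\Omega=\frac{2n}\eta,\qquad K=\Big\lceil\frac{2\cdot4^n}\eta\Big\rceil.$$
Until Step 3, all times are values of $\sigma$.

*Step 1: the bits of the $B_i$ spell out $\mathbf v^*$ during some window.* The phases $\psi_i(0)$ are uniform modulo 2. The frequencies $\omega_i$ have density $2\omega^{-3}$ on $[1,\infty)$. All these variables are independent.

Let $I_i=[0,\frac12)$ if $v_i^*=1$, and $I_i=[1,\frac32)$ otherwise. For $1\le k\le K$, let $H_k$ be the event that $\psi_i(kL)\bmod2\in I_i$ for all $i$. Then $\Pr[H_k]=4^{-n}$.

Let $k<l$. The phase $\psi_i(kL)\bmod2$ is uniform and independent of $\omega_i$. The increment $(l-k)L\omega_i$ has a density that is supported on a half-line, is decreasing there, and is at most $2/L$. Sum this density over an arithmetic progression of step 2. The first nonzero term is at most $2/L$, and the others total at most half the integral of the density. So the increment modulo 2 has density at most $\frac12+\frac2L$, and
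$$\Pr[H_k\cap H_l]\le4^{-2n}(1+4/L)^n.$$
Chebyshev's inequality, applied to the number of events $H_k$ that occur, gives
$$\Pr[\text{no }H_k\text{ occurs}]\le\frac{4^n}K+(1+4/L)^n-1\le\frac\eta2+\frac{8n}L\le\frac{3\eta}4.$$
Also $\Pr[\max_i\omega_i>\Omega]\le n/\Omega^2\le\eta/4$.

So with probability at least $1-\eta$, some $H_k$ occurs and all $\omega_i\le\Omega$. Each $\psi_i$ then advances by at most $\frac12$ during the window $J=[kL,\,kL+1/(2\Omega)]$. Hence $\operatorname{bit}(B_i)=v_i^*$ for all $i$ throughout $J$.

*Step 2: the trial assignment becomes a solution during $J$.* Within $J$, a variable with $\operatorname{bit}(A_i)=v_i^*$ has $\chi_i=0$ and keeps its bit. Any other variable acquires the bit $v_i^*$ once $\vartheta_i$ has advanced by at most 1. Since $\sigma\ge L$ on $J$, Eq. (9) shows that each $\chi_i$ equals 1 on a subset of $J$ of measure at most $1/L$.

A clause that is false under the trial assignment contains a variable with $\operatorname{bit}(A_i)\ne v_i^*$, because $\mathbf v^*$ satisfies the clause. That variable has $\chi_i=1$. So the trial assignment fails to be a solution on a subset of $J$ of measure at most $n/L$. This is less than $1/(2\Omega)$, the length of $J$. The trial assignment is therefore a solution at some moment of $J$.

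*Step 3: readout.* From that moment on, all $\chi_i$ vanish, whatever the $B_i$ do. The trial assignment never changes again, and each $v_i$ reaches $\operatorname{bit}(A_i)$ within two further units of $t$. On $J$,
$$e^{\lambda t}=1+\sigma\le KL+2\le\frac{100\,n^2\,4^n}{\eta^2},$$
which gives the stated bound.

Letting $\eta\to0$ gives almost sure success. For $\eta=2^{-n}$ the bound is $2+\big(n\ln16+\ln(100n^2)\big)/\lambda$. This is $O(n)$ for $\lambda=1$, and less than 8 for $\lambda=n\ge3$. ∎

**Remark.** For $\lambda=n$, each variable travels a distance less than 32 by time 8. By then, however, the memories have modulus at most $e^{-8n}$, and their bits may have changed exponentially many times. The theorem bounds time, amplitude and speed. It gives no polynomial bound on precision or on the cost of simulation.
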